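\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.2em}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\M}{\mathcal M_{m,n}}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\title{Bohnenblust--Hille Ratios with Prescribed Moduli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

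\begin{abstract}
Fix the moduli of the coefficients of a complex $m$-homogeneous polynomial,
in any number of variables, and choose their phases independently and
uniformly. We prove that, for $m\ge9$, the coefficient
$\ell_{2m/(m+1)}$-norm is at most the expected supremum norm on the
polydisc, with equality only for monomials. In these degrees the
Bohnenblust--Hille inequality therefore holds on average with constant
exactly $1$. With complex Gaussian multipliers in place of the phases, the
optimal constant is $2/\sqrt\pi$ in every degree. As $m\to\infty$, the
largest probability, over all moduli, that random phases produce a
Bohnenblust--Hille ratio greater than $1$ has exact order $(\log m/m)^3$.
For multilinear forms the averaged constant is $1$ in every degree over the
complex field, and for $m\ge4$ over the real field with random signs.
\end{abstract}

\maketitle
\tableofcontents

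\section{Introduction}\label{sec:intro}

Bohnenblust and Hille \cite{BH} proved their inequality in 1931 in order to
answer a question of Bohr on Dirichlet series. It provides a least constant
$D_m$ such that, in any number of variables, the coefficients of a complex
$m$-homogeneous polynomial $P$ have $\ell_{2m/(m+1)}$-norm at most
$D_m\|P\|_\infty$. The growth of $D_m$ was shown to be at most exponential
in \cite{DFOOS}, subexponential in \cite{BPS}, and at most polynomial in
\cite{PTgrowth}. The last paper also proves that $\liminf_mD_m\ge2$.

Sharp constants have been found for several modified problems. The constant
is $1$ when the supremum norm is replaced by the completely bounded norm
\cite{ADEP}. It is also $1$ on a progression-free set of $N$ monomials, once
the degree is large in terms of $N$ \cite{PTrigid}. For a weighted form of
the inequality the best constant is known when $m\ge20$ \cite{NPT}.

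Pellegrino and Teixeira \cite{PTtypical} found the constant $1$ in a
probabilistic setting. They prescribe a set of monomials and draw the
coefficients from the corresponding Euclidean sphere. They show that the
ratio of the coefficient norm to the supremum norm exceeds $1$ with
probability $O(m^{-2}\log m)$, uniformly in the support.

Spherical measure randomizes both the moduli and the phases of the
coefficients. On a large support it makes most of the moduli comparable, so
it gives almost no weight to polynomials whose coefficients live on many
scales. The numerator of the ratio, however, depends only on the moduli.
This suggests the following question.

\begin{quote}
\emph{If the moduli are chosen by an adversary and only the phases are
random, does the Bohnenblust--Hille inequality still hold with constant
$1$?}
\end{quote}

We show that it does, both in expectation for each $m\ge9$
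(Theorem~\ref{thm:A}) and with probability tending to one at a rate whose
order we determine (Theorem~\ref{thm:C}). For Gaussian coefficients with
arbitrary variances we find the optimal constant in every degree
(Theorem~\ref{thm:B}).

We use the notation
\[
 \M:=\{\alpha\in\mathbb N_0^n:|\alpha|=m\},\qquad q_m:=\frac{2m}{m+1}.
\]
For $a\in\CC^{\M}$, let
\[
 P_a(z):=\sum_{\alpha\in\M}a_\alpha z^\alpha,\qquad
 \|P_a\|_\infty:=\max_{z\in\TT^n}|P_a(z)|,\qquad
 R_m(a):=\frac{\|a\|_{q_m}}{\|P_a\|_\infty},
\]
with $R_m(0):=0$. Products of vectors are coordinatewise. The letter
$\omega$ denotes a vector of independent Steinhaus variables, that is,
variables uniformly distributed on the unit circle $\TT$. The letter $g$
denotes a vector of independent complex Gaussian variables with density
$\pi^{-1}e^{-|z|^2}$.

\begin{mainthm}\label{thm:A}
Let $m\ge9$ and $n\ge1$. For every $a\in\CC^{\M}$,
\begin{equation}\label{eq:A}
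 \|a\|_{q_m}\le\E\|P_{\omega a}\|_\infty,
\end{equation}
with equality if and only if $a$ has at most one nonzero coordinate. For
every $m\ge1$, the inequality holds with the additional factor
$(m+1)^{1/(2m)}$ on the right.
\end{mainthm}

For $m=1$, \eqref{eq:A} is an identity. For $2\le m\le8$ the theorem places
the optimal constant between $1$ and $3^{1/4}$, and we do not know whether
it equals $1$. In the Gaussian case a different argument covers all degrees.

\begin{mainthm}[The Gaussian case]\label{thm:B}
For all $m,n\ge1$ and every $a\in\CC^{\M}$,
\[
 \|a\|_{q_m}\le\frac2{\sqrt\pi}\,\E\|P_{ga}\|_\infty.
\]
For $m\ge2$, equality holds if and only if $a$ has at most one nonzero
coordinate.
\end{mainthm}

Since \eqref{eq:A} is an equality for monomials, concentration about the
mean is not enough to show that violations are rare. Their probability has
the following order.

\begin{mainthm}\label{thm:C}
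There are absolute constants $c,C>0$ such that, for all sufficiently large
$m$,
\[
 c\Bigl(\frac{\log m}m\Bigr)^3
 \le\sup_{n\ge1}\ \sup_{a\in\CC^{\M}}\Prob\{R_m(\omega a)>1\}
 \le C\Bigl(\frac{\log m}m\Bigr)^3.
\]
The upper bound holds for every $m\ge2$. The lower bound is obtained with
four monomials in two variables.
\end{mainthm}

By conditioning on the moduli, the upper bound extends to every random
coefficient vector whose law is invariant under coordinatewise rotations.
For any sequence of such vectors, one in each degree, the Borel--Cantelli
lemma then gives $R_m\le1$ eventually, almost surely. Spherical measures on
prescribed supports are a special case, so Theorem~\ref{thm:C} contains
\cite[Theorem~A]{PTtypical} and improves its rate.

Theorems~\ref{thm:A} and~\ref{thm:C} rest on an estimate for arbitrary
frequencies. Given a finite family $(\xi_j)_{j\in I}$ in $\RR^n$, with
repetitions allowed, write $\rk A:=\dim\operatorname{span}\{\xi_j:j\in A\}$
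and
\begin{equation}\label{eq:W}
 W(a):=\E\sup_{\theta\in\RR^n}\re\sum_{j\in I}
 a_j\omega_je^{i\langle\xi_j,\theta\rangle}\qquad(a\in\CC^I).
\end{equation}

\begin{mainthm}[The rank estimate]\label{thm:D}
Suppose that $b\in[0,\infty)^I$ satisfies
$\sum_{j\in A}b_j^2\le\frac12\rk A$ for every $A\subseteq I$. Then
\[
 W(a)\ge\sum_{j\in I}|a_j|\,b_j\qquad(a\in\CC^I).
\]
\end{mainthm}

Taking all the $\xi_j$ equal and using the central limit theorem shows that
$1/2$ cannot be replaced by a number greater than $\pi/4$.

Our last result concerns multilinear forms. For an array
$a=(a_{j_1,\ldots,j_m})$ with $1\le j_k\le n_k$, let $T_a$ be the $m$-linear
form with these coefficients, and let $\|T_a\|$ be its norm on
$\ell_\infty^{n_1}\times\cdots\times\ell_\infty^{n_m}$.

\begin{mainthm}\label{thm:E}
Over the complex field, $\|a\|_{q_m}\le\E\|T_{\omega a}\|$ for every $m\ge1$
and every array $a$. For $m\ge4$, the same inequality holds over the real
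field with independent uniform signs in place of $\omega$. In both cases the
constant $1$ is optimal.
\end{mainthm}

Inequalities between a coefficient norm and an averaged supremum norm go
back to Rider \cite{Rider}. Sets of characters that satisfy one with the
$\ell_q$-norm are called $q$-Rider sets. Building on the theory of Marcus
and Pisier \cite{MP}, Rodr\'iguez-Piazza characterized them by the size of
their quasi-independent subsets; see \cite[Theorems~3.4 and~4.3]{LLQR}. This
is the closest earlier work to Theorem~\ref{thm:D} that we know. For
distinct integer frequencies, an estimate of the same form with an
unspecified absolute constant can be deduced from Pisier's lower
$2$-estimate \cite[Theorem~2.3]{LLQR}. That would show that the averaged
constants are bounded. Their exact values require numerical estimates, which
we obtain by working directly with a maximizing or nearly maximizing point.

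\begin{center}
\textbf{Proof architecture}\par\medskip
\small
\begin{tabular}{@{}cll@{}}
\toprule
Theorem&Method&Main inputs\\
\midrule
\ref{thm:D}&insert the frequencies one at a time
 &Lemmas~\ref{lem:phase}, \ref{lem:leverage}\\
\ref{thm:A}&reduce to supports of rank at most three
 &Proposition~\ref{prop:reduction}, Lemma~\ref{lem:small}\\
\ref{thm:B}&use log-concavity at the maximum point
 &Lemmas~\ref{lem:density}, \ref{lem:trace}\\
\ref{thm:C}&reduce to perturbations of a monomial
 &Corollary~\ref{cor:shifted}, Lemmas~\ref{lem:tails}, \ref{lem:dominant}\\
\ref{thm:E}&remove a light slice&Khinchin's inequality\\
\bottomrule
\end{tabular}
\end{center}

\section{Notation and preliminaries}\label{sec:prelim}

We write $q:=q_m$ and $N_{m,r}:=\binom{m+r-1}m$. The restriction of a vector
$a$ to a set $A$, extended by zero, is $a_A$. Integrals and $L^p$-norms on
$\TT^n$ refer to Haar probability measure. The quantities in the theorems
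depend only on the moduli of the coefficients, so we may assume $a\ge0$.

Multiplying $z$ by a unimodular scalar rotates the values of a homogeneous
polynomial. Hence, when the frequencies in \eqref{eq:W} are elements of $\M$,
\[
 W(a)=\E\|P_{\omega a}\|_\infty.
\]

\begin{lemma}\label{lem:count}
\leavevmode
\begin{enumerate}
\item If $A\subseteq\M$ has rank $r\ge1$, then $|A|\le N_{m,r}$.
\item The quotient $N_{m,r}^{1/m}/r$ is nonincreasing in $r$.
\item For $a\ge0$ and $m\ge2$ we have
$\|a_A\|_q\le|A|^{1/(2m)}\|a_A\|_2$. If $\|a\|_q=1$, then
$\sum_{\alpha\in A}a_\alpha^{2(q-1)}\le|A|^{1/m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $A$ lies in an affine hyperplane that misses the origin, so its
affine hull has dimension $r-1$. The projection onto some $r-1$ coordinates
is injective on this hull. It maps $A$ into
$\{\beta\in\mathbb N_0^{r-1}:|\beta|\le m\}$, which has $N_{m,r}$ elements.
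Part (ii) follows from $m!\,N_{m,r}/r^m=\prod_{k=0}^{m-1}(1+k/r)$. Part
(iii) is H\"older's inequality, since $1/q=1/2+1/(2m)$ and
$2(q-1)=q(1-1/m)$.
\end{proof}

Besides the Berry--Esseen theorem, we use the following four results.

\smallskip\noindent\emph{Edmonds' theorem} \cite{Edmonds}. For a finite
family of vectors $(\xi_j)_{j\in I}$, the set of $x\in[0,\infty)^I$ with
$\sum_{j\in A}x_j\le\rk A$ for all $A\subseteq I$ is the convex hull of the
indicators of the linearly independent subfamilies.

\smallskip\noindent\emph{The Brascamp--Lieb variance inequality}
\cite[Theorem~4.1]{BL}; see \cite{BobL} for convex domains. Let $X$ have
density proportional to $e^{-\Phi}$ on an open convex subset of a Euclidean
space, where $\Phi$ is smooth and $\nabla^2\Phi$ is positive definite. Then
\begin{equation}\label{eq:BL}
 \operatorname{Cov}(X)\preceq\E\bigl[\nabla^2\Phi(X)^{-1}\bigr].
\end{equation}

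\smallskip\noindent\emph{Talagrand's inequality} \cite{Talagrand},
\cite[Theorem~2.1.13]{Tao}. If $\Phi:\CC^N\to\RR$ is convex and
$L$-Lipschitz, then, with absolute constants,
\begin{equation}\label{eq:Tal}
 \Prob\{|\Phi(\omega)-\E\Phi(\omega)|>tL\}\le Ce^{-ct^2}\qquad(t>0).
\end{equation}

\smallskip\noindent\emph{The sharp Khinchin inequalities.} We have
$\E|\sum_ja_j\omega_j|\ge\frac{\sqrt\pi}2\|a\|_2$ \cite{Sawa}. For real
coefficients and uniform signs the constant is $1/\sqrt2$ \cite{Szarek}.

\section{Rank estimates}\label{sec:rank}

We construct a random point at which every term of \eqref{eq:W} has a
prescribed positive correlation. The frequencies are inserted one at a time,
as in the cavity method for spin glasses \cite{MPV}. After each insertion
the point is moved so as to partly align the new term.

\subsection{Correcting one phase}

\begin{lemma}\label{lem:phase}
Let $\phi$ be uniform on $[-\pi,\pi]$ and let $0\le\ell\le1$. There is a
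symmetric random variable $v$, depending only on $\phi$ and on an
independent coin, such that
\[
 \E\cos(\phi+v)=\sqrt{\ell/2},\qquad \tfrac12\E v^2\le1-\sqrt{1-\ell}.
\]
\end{lemma}

\begin{proof}
Put $t:=\sqrt{\ell/2}$. Suppose first that $t\le1/2$. Then
$u\mapsto u+2t\sin u$ is an odd increasing homeomorphism of $[-\pi,\pi]$.
Define $u$ by $\phi=u+2t\sin u$ and put $v:=-2t\sin u$. The variable
$u=\phi+v$ has density $(1+2t\cos u)/(2\pi)$. Therefore $\E\cos u=t$ and
$\frac12\E v^2=t^2=\ell/2\le1-\sqrt{1-\ell}$.

Now let $1/2<t\le1/\sqrt2$. The preceding rule with parameter $1/2$, and the
rule $v=-2\phi/3$, give the pair $(\E\cos(\phi+v),\frac12\E v^2)$ the values
\[
 \Bigl(\frac12,\frac14\Bigr)\qquad\text{and}\qquad
 \Bigl(\frac{3\sqrt3}{2\pi},\frac{2\pi^2}{27}\Bigr)=(0.826\ldots,\,0.731\ldots).
\]
Both points lie in the half-plane $y\le\frac32x-\frac12$. Choosing between
the rules with a suitably biased coin, we obtain $\E\cos(\phi+v)=t$ and
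$\frac12\E v^2\le\frac32t-\frac12$. By Cauchy--Schwarz,
$\frac32t+\sqrt{1-2t^2}\le\sqrt{17/8}<\frac32$, which gives the required
bound.
\end{proof}

\subsection{Leverage scores}

For weights $w_j>0$, put $\Sigma:=\sum_jw_j\xi_j\xi_j\tp$. The
\emph{leverage scores} of the weighted family are
\[
 \ell_j:=w_j\langle\Sigma^{-1}\xi_j,\xi_j\rangle\in[0,1],
\]
where $\Sigma$ is inverted on the span of the family.

\begin{lemma}\label{lem:leverage}
There is a random vector $\theta$, depending only on $(\omega_j)_{j\in I}$
and on independent coins, such that
\[
 \E\re\bigl(\omega_je^{i\langle\xi_j,\theta\rangle}\bigr)\ge\sqrt{\ell_j/2}
 \qquad(j\in I).
\]
\end{lemma}

\begin{proof}
We use induction on $|I|$, starting from the empty family. Zero vectors have
score zero and may be discarded. The statement is invariant under linear
changes of coordinates, so we may assume that $\Sigma$ is the identity. Then
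$\ell_j=w_j|\xi_j|^2$.

Choose $k$ for which $|\xi_k|$ is largest, and put
\[
 \ell:=\ell_k,\qquad \Gamma:=1-\sqrt{1-\ell},\qquad
 y:=\frac{\xi_k}{|\xi_k|^2},\qquad
 x_j:=\frac{\langle\xi_j,\xi_k\rangle^2}{|\xi_j|^2|\xi_k|^2}.
\]
The choice of $k$ ensures that
\begin{equation}\label{eq:longest}
 \langle\xi_j,y\rangle^2\le x_j\le1.
\end{equation}
Let $\ell_j'$, $j\ne k$, be the scores after $\xi_k$ is removed. We claim
that
\begin{equation}\label{eq:update}
 (1-\Gamma x_j)\sqrt{\ell_j'}\ge\sqrt{\ell_j}.
\end{equation}
If $\ell=1$, all the other vectors are orthogonal to $\xi_k$, so $x_j=0$ and
$\ell'_j=\ell_j$. If $\ell<1$, the inverse of
$\mathrm{Id}-w_k\xi_k\xi_k\tp$ is
$\mathrm{Id}+(1-\ell)^{-1}w_k\xi_k\xi_k\tp$, and hence
\[
 \ell_j'=\ell_j\Bigl(1+\frac{\ell x_j}{1-\ell}\Bigr).
\]
The function $x\mapsto(1+\ell x/(1-\ell))^{-1/2}$ is convex and agrees with
$1-\Gamma x$ at $x=0$ and $x=1$. This proves \eqref{eq:update}.

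Let $\theta'$ be given by the induction hypothesis for $I\setminus\{k\}$, and
write $\omega_ke^{i\langle\xi_k,\theta'\rangle}=e^{i\phi}$. The angle $\phi$
is uniform and independent of $(\theta',(\omega_j)_{j\ne k})$. Take $v$ from
Lemma~\ref{lem:phase}, using a new coin, and set $\theta:=\theta'+vy$. Since
$\langle\xi_k,y\rangle=1$, the assertion holds for $k$. For $j\ne k$,
independence and the symmetry of $v$ give
\[
 \E\re\bigl(\omega_je^{i\langle\xi_j,\theta\rangle}\bigr)
 =\E\re\bigl(\omega_je^{i\langle\xi_j,\theta'\rangle}\bigr)\,
  \E\cos\bigl(v\langle\xi_j,y\rangle\bigr).
\]
The first factor is at least $\sqrt{\ell_j'/2}$. By \eqref{eq:longest}, the
second is at least $1-\Gamma x_j\ge0$. Now apply \eqref{eq:update}.
\end{proof}

\subsection{Proof of Theorem D}

The passage from weights to the rank polytope uses the log-determinant
argument of Barthe \cite{Barthe}.

\begin{proof}
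We may assume that the family spans $\RR^r$ with $r\ge1$. Apply Edmonds'
theorem to $(2b_j^2)_j$ and extend each independent set to a basis. This
gives a convex combination $x$ of indicators of bases with $x_j\ge2b_j^2$.
For $t\in\RR^I$, put
\[
 F(t):=\log\det\Bigl(\sum_je^{t_j}\xi_j\xi_j\tp\Bigr)-\langle x,t\rangle.
\]
By the Cauchy--Binet formula, the determinant equals
$\sum_Bd_Be^{\langle\mathbf 1_B,t\rangle}$, where $B$ runs over the bases and
$d_B>0$. Since $\max_B\langle\mathbf 1_B,t\rangle\ge\langle x,t\rangle$, the
smooth function $F$ is bounded below. Consequently $\inf_t|\nabla F(t)|=0$.

The partial derivatives are $\partial_jF(t)=\ell_j-x_j$, where $\ell_j$ are
the scores for the weights $e^{t_j}$. Thus $x$ is a limit of vectors of
leverage scores. For each such vector, Lemma~\ref{lem:leverage} gives
$W(a)\ge\sum_j|a_j|\sqrt{\ell_j/2}$. Passing to the limit proves the theorem.
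\end{proof}

\subsection{Removing the rank condition}

When the hypothesis of Theorem~\ref{thm:D} fails, the failure can be
confined to a single subset.

\begin{proposition}\label{prop:reduction}
For all $a,b\in[0,\infty)^I$ there is $A\subseteq I$ such that
\[
 W(a)\ge W(a_A)+\sum_{j\notin A}a_jb_j,
\]
and either $A=\varnothing$ or $\sum_{j\in A}b_j^2>\frac12\rk A$.
\end{proposition}

\begin{proof}
Choose $A$ to maximize $\sum_{j\in A}b_j^2-\frac12\rk A$, taking
$A=\varnothing$ if the maximum is zero. Let $\Pi$ be the orthogonal
projection onto $\{\xi_j:j\in A\}^\perp$. For $B\subseteq I\setminus A$,
maximality gives
\[
 \sum_{j\in B}b_j^2\le\tfrac12\bigl(\rk(A\cup B)-\rk A\bigr)
 =\tfrac12\dim\operatorname{span}\{\Pi\xi_j:j\in B\}.
\]
Fix $\eta>0$. Choose $\theta'$, as a measurable function of
$(\omega_j)_{j\in A}$, at which the real part of the sum over $A$ is within
$\eta$ of its supremum. That sum is constant on the set of points
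$\theta'+\Pi\theta$. As a function of $\theta$, the remaining sum has
frequencies $\Pi\xi_j$ and independent Steinhaus multipliers
$\omega_je^{i\langle\xi_j,\theta'\rangle}$. Apply Theorem~\ref{thm:D} to it
and let $\eta\to0$.
\end{proof}

\begin{corollary}\label{cor:shifted}
Let $m\ge2$ and $\alpha_0\in\M$. If the frequencies are distinct nonzero
elements of $\M-\alpha_0$, then
\[
 \|a\|_2\le\sqrt2\,W(a),\qquad
 \|a\|_q\le2\|a\|_2+2\sqrt{e/m}\;W(a).
\]
\end{corollary}

\begin{proof}
Assume $a\ge0$ and $a\ne0$. The first inequality is Theorem~\ref{thm:D} with
$b=a/(\sqrt2\|a\|_2)$.

For the second, normalize $\|a\|_q=1$ and apply
Proposition~\ref{prop:reduction} with $b_j=\sqrt{m/(4e)}\,a_j^{q-1}$. If $A$
is nonempty and has rank $r$, then $\alpha_0+A$ has rank at most $r+1$. By
Lemma~\ref{lem:count}, $|A|\le\binom{m+r}m\le(e(m+r)/m)^m$, and
\[
 \frac r2<\frac m{4e}|A|^{1/m}\le\frac{m+r}4.
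\]
Hence $r<m$ and $|A|\le4^m$. In all cases, therefore,
\[
 \sum_{j\in A}a_j^q\le\|a_A\|_q\le2\|a\|_2,\qquad
 \sum_{j\notin A}a_j^q\le2\sqrt{e/m}\;W(a).
\]
The two left-hand sides add up to $1$.
\end{proof}

\section{Proof of Theorem A}\label{sec:A}

Proposition~\ref{prop:reduction} will reduce the theorem to supports of
small cardinality, which we treat first.

\begin{lemma}\label{lem:small}
Let $m\ge9$. If $a\in\CC^{\M}$ has at least two and at most $(3/2)^{m+1}$
nonzero coordinates, then $\|a\|_q<\E\|P_{\omega a}\|_\infty$.
\end{lemma}

\begin{proof}
Assume $a\ge0$ and $\|a\|_2=1$, and put $t:=\max_\alpha a_\alpha^2<1$. Since
$1-q/2=1/(m+1)$, H\"older's inequality gives
\begin{equation}\label{eq:small}
 \|a\|_q^q\le t^{q/2}+\tfrac32(1-t)^{q/2}.
\end{equation}
Since $(10/9)^9>5/2$, we also have
\begin{equation}\label{eq:nine}
 (5/2)^{2/q}=(5/2)^{1+1/m}\le25/9.
\end{equation}

\smallskip\noindent\textbf{Case 1: $t\ge1/2$.}
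The function $x\mapsto(1+\frac32x^q)^{1/q}$ is convex. By \eqref{eq:nine},
it is at most $1+\frac23x$ on $[0,1]$. Taking $x=\sqrt{(1-t)/t}$ in
\eqref{eq:small} gives
\[
 \|a\|_q\le\sqrt t+\tfrac23\sqrt{1-t}.
\]
Let $a_{\alpha_0}=\sqrt t$. Divide $P_{\omega a}$ by
$\omega_{\alpha_0}z^{\alpha_0}$ and take real parts.
Corollary~\ref{cor:shifted} yields
$\E\|P_{\omega a}\|_\infty\ge\sqrt t+\sqrt{(1-t)/2}$, which is strictly
larger.

\smallskip\noindent\textbf{Case 2: $t<1/2$.}
Apply the concavity of $u\mapsto u^{q/2}$, with weights $2/5$ and $3/5$, to
\eqref{eq:small}. Together with \eqref{eq:nine}, this gives
\[
 \|a\|_q^2\le(5/2)^{2/q}\,\frac{3-t}5\le\frac59(3-t).
\]
Put $Y:=|\sum_\alpha a_\alpha\omega_\alpha|$ and
$s_k:=\sum_\alpha a_\alpha^{2k}$. Since $\|P_{\omega a}\|_2=1$, we have
$\|P_{\omega a}\|_\infty\ge\int|P_{\omega a}|^3$, and so
$\E\|P_{\omega a}\|_\infty\ge\E Y^3$. Expanding the even powers gives
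\[
 \E Y^2=1,\qquad \E Y^4=2-s_2,\qquad \E Y^6=6-9s_2+4s_3.
\]
By H\"older's inequality and the bound $s_3\le s_2/2$,
\[
 (\E Y^3)^2\ge\frac{\bigl(\E[Y^2(1+Y^2)]\bigr)^3}{\E(1+Y^2)^3}
 =\frac{(3-s_2)^3}{16-12s_2+4s_3}
 \ge\frac{(3-s_2)^3}{16-10s_2}>\frac59(3-s_2).
\]
The last step is equivalent to $1-4s_2+9s_2^2>0$. Since $s_2\le t$, the
lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
For $m=1$ both sides of \eqref{eq:A} equal $\|a\|_1$. Let $m\ge2$, $a\ge0$
and $\|a\|_q=1$. For $\lambda>0$, apply Proposition~\ref{prop:reduction} on
the support of $a$ with $b_\alpha=\lambda a_\alpha^{q-1}$. We obtain a set
$A$ with
\begin{equation}\label{eq:split}
 \E\|P_{\omega a}\|_\infty\ge\E\|P_{\omega a_A}\|_\infty
 +\lambda\sum_{\alpha\notin A}a_\alpha^q.
\end{equation}
If $A$ is nonempty, Lemma~\ref{lem:count}(i) and (iii) show that its rank
$r$ satisfies
\begin{equation}\label{eq:rankbound}
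 \lambda^2N_{m,r}^{1/m}/r>1/2.
\end{equation}

First take $\lambda=(m+1)^{-1/(2m)}$. Since $N_{m,2}=m+1$,
Lemma~\ref{lem:count}(ii) shows that \eqref{eq:rankbound} fails for all
$r\ge2$. Thus $|A|\le1$, and the first term on the right of \eqref{eq:split}
is $\|a_A\|_q\ge\|a_A\|_q^q$. The right side is therefore at least $\lambda$.
This proves the last assertion of the theorem.

Now let $m\ge9$. Then
\[
 N_{m,4}=\binom{m+3}3<2^m,\qquad N_{m,3}=\binom{m+2}2\le(3/2)^{m+1}.
\]
Indeed, for $m=9$ these read $220<512$ and $55\le57.6\ldots$, and they
persist by induction. Take $\lambda^2=2N_{m,4}^{-1/m}>1$. Then
\eqref{eq:rankbound} forces $r\le3$, so $|A|\le(3/2)^{m+1}$. By
Lemma~\ref{lem:small} and \eqref{eq:split},
\[
 \E\|P_{\omega a}\|_\infty\ge\|a_A\|_q+\lambda\sum_{\alpha\notin A}a_\alpha^q\ge1.
\]
The second inequality is strict unless $A$ is the whole support. The first
is strict unless $|A|\le1$. Hence equality holds only for monomials, and for
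them it is clear.
\end{proof}

\section{The Gaussian case}\label{sec:B}

Put $\mathcal G(a):=\E\|P_{ga}\|_\infty$. We estimate the gradient of
$\mathcal G$ from below and then apply the estimate at an extremal vector.

Fix a nonempty set $\Lambda\subseteq\M$ of cardinality $N$ and rank $r$, and
a vector $a\in(0,\infty)^\Lambda$. Identify the span of $\Lambda$ with
$\RR^r$. The group $G:=\{(z^\alpha)_{\alpha\in\Lambda}:z\in\TT^n\}$ is a
torus of dimension $r$, with local coordinates
$\theta\mapsto(e^{i\langle\alpha,\theta\rangle})_\alpha$, $\theta\in\RR^r$.
The function
\[
 U(x):=\|P_{xa}\|_\infty
 =\max_{\gamma\in G}\re\sum_\alpha a_\alpha\gamma_\alpha x_\alpha
 \qquad(x\in\CC^\Lambda)
\]
is convex, and hence differentiable almost everywhere. Distinct maximizers
give distinct subgradients, so at a point of differentiability the maximizer
$\gamma(x)$ is unique. Define
\[
 X:=\gamma(g)\,g.
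\]
Thus $X$ is the Gaussian vector rotated so that the maximum occurs at the
identity.

\subsection{The law at the maximum}

Put
\[
 V:=\Bigl\{x\in\CC^\Lambda:\sum_\alpha a_\alpha(\im x_\alpha)\,\alpha=0\Bigr\},
 \qquad H(x):=\sum_\alpha a_\alpha(\re x_\alpha)\,\alpha\alpha\tp.
\]
The real space $V$ has dimension $2N-r$ and contains $\RR^\Lambda$. The next
formula is of the Kac--Rice type used for the maximum of a random field;
compare \cite{AW}.

\begin{lemma}\label{lem:density}
There is an open convex cone $\Omega\subseteq V$, on which $H$ is positive
definite, such that $X$ has density proportional to
$e^{-|x|^2}\det H(x)$ on $\Omega$. Moreover, $\E X$ belongs to $\RR^\Lambda$
and is the gradient at $a$ of the restriction of $\mathcal G$ to
$\RR^\Lambda$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of $x$ for which the identity of $G$ is a
maximizer. It is an intersection of closed half-spaces, and so a closed
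convex cone. The first- and second-order conditions at $\theta=0$ show that
$\mathcal C\subseteq V$ and that $H\succeq0$ on $\mathcal C$.

Consider $\Psi:G\times V\to\CC^\Lambda$, $\Psi(\gamma,x):=\gamma x$. Almost
every point has exactly one preimage in $G\times\mathcal C$. The Jacobian of
$\Psi$ does not depend on $\gamma$, because $G$ acts by isometries. At the
identity, the derivative is
\[
 (\dot\theta,\dot x)\longmapsto
 \bigl(i\langle\alpha,\dot\theta\rangle x_\alpha\bigr)_\alpha+\dot x.
\]
The map $y\mapsto\sum_\alpha a_\alpha(\im y_\alpha)\alpha$ identifies
$\CC^\Lambda/V$ with $\RR^r$ and sends this vector to $H(x)\dot\theta$.
Hence the Jacobian is a constant multiple of $|\det H(x)|$. The area formula
gives the stated density on $\mathcal C$.

In particular, $\mathcal C$ has nonempty interior $\Omega$ in $V$, and
$H(x')\succ0$ for some $x'\in\mathcal C$. For $x\in\Omega$ and small $\eta>0$
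we have $x-\eta x'\in\mathcal C$, so $H(x)\succ0$. The boundary of
$\mathcal C$ is a null set.

The density is invariant under conjugation, so $\E X$ is real. Finally,
$a'\mapsto\|P_{ga'}\|_\infty=U(ga'/a)$ is $|g|$-Lipschitz, and almost surely
it has gradient $\re X$ at $a$. Dominated convergence completes the proof.
\end{proof}

\subsection{A trace estimate}

Put $\varphi(t):=t/(2+t)$ and $t_0:=2^{-1/4}$.

\begin{lemma}\label{lem:trace}
Let $w_\alpha\in\RR^r$ satisfy
$\sum_\alpha|w_\alpha|^2w_\alpha w_\alpha\tp=\mathrm{Id}$. Let $S$ be a
positive definite $r\times r$ matrix, and put
$Q_{\alpha\beta}:=\langle S^{-1}w_\alpha,w_\beta\rangle^2$. Then, with an
absolute constant $\kappa>0$,
\[
 \tr\varphi(Q)\ge(\sqrt2-1)r-\kappa(\tr S-t_0r).
\]
\end{lemma}

\begin{proof}
Use orthonormal coordinates in which $S$ is diagonal, with entries $h_j$.
Then $Q=K\tp DK$, where $K_{(j,k),\alpha}:=w_{\alpha j}w_{\alpha k}$ and $D$
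is diagonal with entries $1/(h_jh_k)$. The operator $K$ is a contraction.
Indeed, for every $r\times r$ matrix $Y$,
\[
 |K\tp Y|^2=\sum_\alpha\langle Yw_\alpha,w_\alpha\rangle^2
 \le\sum_\alpha|w_\alpha|^2|Yw_\alpha|^2=\tr(Y\tp Y).
\]
Since $\varphi$ is concave and $\varphi(0)=0$, every unit vector $u$
satisfies
$\varphi(\langle Qu,u\rangle)\ge\langle\varphi(D)Ku,Ku\rangle$. Summing over
an orthonormal eigenbasis of $Q$ gives
\begin{equation}\label{eq:trace}
 \tr\varphi(Q)\ge\sum_{j,k}\frac{p_{jk}}{1+2h_jh_k},\qquad
 p_{jk}:=\sum_\alpha w_{\alpha j}^2w_{\alpha k}^2.
\end{equation}
By hypothesis, every row and every column of $(p_{jk})$ has sum $1$.

Let $\psi(t):=1/(1+2t^2)$. Then $\psi(t_0)=\sqrt2-1$, and for $t\ge0$,
\[
 \psi(t)-\psi(t_0)-\psi'(t_0)(t-t_0)
 =\frac{(t-t_0)^2(8t_0t+4t_0^2-2)}{(1+2t^2)(1+2t_0^2)^2}\ge0.
\]
With $\kappa:=-\psi'(t_0)$, it follows that
\[
 \frac1{1+2h_jh_k}\ge\psi\Bigl(\frac{h_j+h_k}2\Bigr)
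 \ge\sqrt2-1-\kappa\Bigl(\frac{h_j+h_k}2-t_0\Bigr).
\]
Substituting this into \eqref{eq:trace} proves the lemma.
\end{proof}

\begin{proposition}\label{prop:gradient}
We have $|\E X|^2\ge r/\sqrt2$.
\end{proposition}

\begin{proof}
We use the normalization of Lewis \cite{Lewis}. Since $\Lambda$ spans
$\RR^r$, the function
$\frac14\sum_\alpha a_\alpha^2|M\alpha|^4-\log|\det M|$ attains its minimum
over the invertible matrices $M$. At a minimizer, differentiation shows that
the vectors $w_\alpha:=\sqrt{a_\alpha}\,M\alpha$ satisfy
\[
 \sum_\alpha|w_\alpha|^2w_\alpha w_\alpha\tp=\mathrm{Id},
 \qquad\text{and hence}\qquad\sum_\alpha|w_\alpha|^4=r.
\]
Put $S(x):=MH(x)M\tp=\sum_\alpha(\re x_\alpha)w_\alpha w_\alpha\tp$, and let
$Q(x)$ be the associated matrix of Lemma~\ref{lem:trace}.

By Lemma~\ref{lem:density}, the density of $X$ is proportional to
$e^{-\Phi}$, where $\Phi(x):=|x|^2-\log\det S(x)$. The Hessian of $\Phi$ is
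block diagonal. It equals $2\,\mathrm{Id}+Q(x)$ on $\RR^\Lambda$, and
$2\,\mathrm{Id}$ on the orthogonal complement of $\RR^\Lambda$ in $V$. Write
$b:=\E X$. Since $\E|X|^2=\E|g|^2=N$ and $1/(2+t)=(1-\varphi(t))/2$, taking
traces in \eqref{eq:BL} gives
\[
 N-|b|^2\le\frac{2N-r}2-\frac12\E\tr\varphi(Q(X)).
\]
Moreover, $\E\tr S(X)=\sum_\alpha b_\alpha|w_\alpha|^2\le|b|\sqrt r$.
Lemma~\ref{lem:trace} now yields
\[
 |b|^2\ge\frac r{\sqrt2}-\frac\kappa2\bigl(|b|\sqrt r-t_0r\bigr).
\]
If $|b|^2<r/\sqrt2=t_0^2r$, the right side exceeds $r/\sqrt2$, which is a
contradiction.
\end{proof}

\subsection{Proof of Theorem B}

\begin{proof}
Since $\E|g_\alpha|=\sqrt\pi/2$, equality holds for $m=1$ and for monomials.
Let $m\ge2$, and let $\lambda\le\sqrt\pi/2$ be the minimum of $\mathcal G$ on
the compact set $\{a\ge0:\|a\|_q=1\}$. It suffices to show that every
minimizer $a$ is a monomial.

Let $\Lambda$ be the support of $a$ and let $r$ be its rank. On
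$(0,\infty)^\Lambda$, the function $\mathcal G-\lambda\|\cdot\|_q$ has a
minimum at $a$. By Lemma~\ref{lem:density},
$\E X_\alpha=\lambda a_\alpha^{q-1}$. Proposition~\ref{prop:gradient} and
Lemma~\ref{lem:count} give
\[
 \frac r{\sqrt2}\le\lambda^2\sum_{\alpha\in\Lambda}a_\alpha^{2(q-1)}
 \le\lambda^2N_{m,r}^{1/m}.
\]
If $r\ge2$, then Lemma~\ref{lem:count}(ii) implies
\[
 \lambda^2\ge\frac{\sqrt2}{(m+1)^{1/m}}\ge\sqrt{\frac23}>\frac\pi4,
\]
which is impossible. Hence $r=1$ and $|\Lambda|=1$.
\end{proof}

\section{The probability of a violation}\label{sec:C}

Throughout this section $m$ exceeds an absolute constant, the letters $c,C$
denote positive absolute constants, and $\delta:=(\log m)/m$.

Let $a\ge0$ and $\|a\|_2=1$. Divide $P_{\omega a}$ by
$\omega_{\alpha_0}z^{\alpha_0}$, where $a_{\alpha_0}$ is a largest
coefficient, and index the coefficients by $\beta=\alpha-\alpha_0$. This
gives a trigonometric polynomial
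\[
 f(z)=\sum_{\beta\in\mathbb Z^n}x_\beta z^\beta,\qquad
 |x_\beta|=a_\beta,\qquad x_0=a_0=\max_\beta a_\beta,
\]
whose other coefficients have independent uniform phases. Put
\[
 T:=\|a\|_q,\qquad\tau:=T^2-1,\qquad s:=\sqrt{1-a_0^2},\qquad
 E:=\{\|f\|_\infty<T\}.
\]
The event $E$ is the event $\{R_m(\omega a)>1\}$. In proving the upper bound
we may assume that
\begin{equation}\label{eq:standing}
 \Prob(E)\ge m^{-3}.
\end{equation}
This assumption, which implies $s>0$, is in force in
Lemmas~\ref{lem:tails} and~\ref{lem:dominant}.

On $E$, the function $T^2-|f|^2$ is nonnegative and has integral $\tau$. As
in \cite{PTtypical}, this bounds the Fourier coefficients of $|f|^2$:
\begin{equation}\label{eq:flat}
 c_\beta:=\sum_\gamma x_{\gamma+\beta}\overline{x_\gamma}
 \qquad\text{satisfies}\qquad|c_\beta|\le\tau\quad(\beta\ne0).
\end{equation}

\subsection{Control of the small coefficients}

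Let $\mathcal S:=\{\beta\ne0:a_\beta>0\}$.

\begin{lemma}\label{lem:tails}
For every $B\subseteq\mathcal S$ the following estimates hold.
\begin{enumerate}
\item $\|a_B\|_q\le C\|a_B\|_2+Cs/\sqrt m$, and $T\le C$.
\item For $0<\eta\le1$,
$\|a_B\|_2\le\eta\tau+C_\eta\|a_B\|_\infty\sqrt{\log m}$, where $C_\eta$
depends only on $\eta$.
\item $\tau\le Cs^{3/2}$. If $s\ge m^{-7}$, then $\tau\le C\delta s^2$. In
particular, $\tau\le C\delta s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\sigma:=\|a_B\|_2$ and $\mu:=\|a_B\|_\infty$. For (i) and (ii), fix
the phases outside $B$ so that the conditional probability of $E$ is at
least $m^{-3}$. Write $f=F+f_B$, where $F$ is now deterministic. By
\eqref{eq:Tal}, if $\Phi\ge0$ is a convex $L$-Lipschitz function of the
remaining multipliers and $\Phi\le u$ on $E$, then
\begin{equation}\label{eq:conc}
 (\E\Phi^2)^{1/2}\le u+CL\sqrt{\log m}.
\end{equation}

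(i) Take $\Phi:=\max\re f-a_0$, with $L=\sigma$ and $u=T-a_0$. The law of
$f_B$ is invariant under translations of $\TT^n$, so translating $F$ does
not change $\E\Phi$. The average of the translates of $F$ is $a_0$. By
convexity, $\E\Phi\ge\E\max\re f_B$. Now \eqref{eq:conc} and
Corollary~\ref{cor:shifted} give
\[
 \|a_B\|_q\le C\sigma+C(T-a_0)/\sqrt m.
\]
For $B=\mathcal S$ the left side is at least $T-a_0$. Hence $T-a_0\le Cs$,
and (i) follows.

(ii) Take $\Phi:=\|(|f|-T)_+\|_2$, with $L=\mu$ and $u=0$. Put
$Z:=\sum_{\beta\in B}x_\beta$. For each $z$, the variable $|f(z)|$ has the
same law as $\bigl||F(z)|+Z\bigr|$. By Fubini's theorem and the triangle
inequality in $L^2(\TT^n)$,
\begin{equation}\label{eq:excess}
 \E\bigl(\bigl\||F|+Z\bigr\|_2-T\bigr)_+^2\le\E\Phi^2\le C\mu^2\log m.
\end{equation}
Any outcome in $E$ satisfies $1=\|f\|_2^2\le T\|f\|_1$, so
$\|F\|_1\ge1/T-\sigma$. By (i), we can choose $\lambda\ge3$, depending only
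on $\eta$, with $2\lambda/T\ge1/\eta$. On the event
$\{\re Z\ge\lambda\sigma\}$,
\begin{align*}
 \bigl\||F|+Z\bigr\|_2^2&=1-\sigma^2+2\|F\|_1\re Z+|Z|^2\\
 &\ge1+2\lambda\sigma/T+(\lambda^2-2\lambda-1)\sigma^2\ge1+\sigma/\eta.
\end{align*}
The variable $\re Z$ is a sum of independent centered terms bounded by $\mu$,
with total variance $\sigma^2/2$. By the Berry--Esseen theorem, either
$\sigma\le C_\eta\mu$, in which case (ii) holds, or this event has
probability at least $c_\eta>0$. In the second case \eqref{eq:excess} gives
\[
 \sqrt{1+\sigma/\eta}-T\le C_\eta\mu\sqrt{\log m}.
\]
Multiplying by $\sqrt{1+\sigma/\eta}+T\le C_\eta$ proves (ii).

(iii) Since $1\le T\le C$, we have $\tau\le C(T^q-1)$. By (i),
$T^q-1\le\|a_{\mathcal S}\|_q^q\le Cs^{3/2}$.

Now assume $s\ge m^{-7}$, and split the sum
$T^q-1=\sum_\beta(a_\beta^q-a_\beta^2)$ into three parts. The term $\beta=0$
is at most $(2-q)a_0\log(1/a_0)\le2s^2/m$. If $\beta\ne0$ and
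$a_\beta\ge s/m\ge m^{-8}$, then $a_\beta^q-a_\beta^2\le C\delta a_\beta^2$.
For $B:=\{\beta\in\mathcal S:a_\beta<s/m\}$, parts (i) and (ii) give
$\|a_B\|_q\le C\eta\tau+C_\eta s/\sqrt m$. Since $\tau\le C$ and
$(s/\sqrt m)^{q-2}\le C$, it follows that
$\|a_B\|_q^q\le C\eta\tau+C_\eta s^2/m$. Altogether,
\[
 \tau\le C\eta\tau+C_\eta\delta s^2.
\]
A sufficiently small absolute value of $\eta$ gives $\tau\le C\delta s^2$.
The last assertion follows by using the first bound when $s<m^{-7}$.
\end{proof}

\subsection{Reduction to a dominant monomial}

Let $a_0=a_1^*\ge a_2^*\ge\cdots$ be the decreasing rearrangement of the
moduli. Part (i) below adapts the extreme-pair argument of
\cite{PTtypical,PTrigid}. Part (ii) supplies the uniformity in the number of
monomials.

\begin{lemma}\label{lem:dominant}
\leavevmode
\begin{enumerate}
\item For every $k\ge2$, $(a_k^*)^2\le3\tau+Ca_{k+1}^*\sqrt{\log m}$.
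\item $s\le Ca_2^*$ and $a_2^*\le m^{-c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Select $k$ frequencies, including $0$, that carry the $k$ largest
moduli, and let $B$ be the rest of the support. Let $\beta_+$ and $\beta_-$
be the lexicographically last and first selected frequencies. No other pair
of selected frequencies has difference $\beta_+-\beta_-$. By
Cauchy--Schwarz, the terms of $c_{\beta_+-\beta_-}$ that involve $B$
contribute at most $2\|a_B\|_2$. Since $E$ is nonempty, \eqref{eq:flat}
gives $(a_k^*)^2\le\tau+2\|a_B\|_2$. Apply Lemma~\ref{lem:tails}(ii) with
$\eta=1$.

(ii) Put $J:=2^{14}$. We first prove that
\begin{equation}\label{eq:few}
 a_{2J}^*\le\tau\sqrt m.
\end{equation}
Suppose otherwise, and let $\mathcal J\subseteq\mathcal S$ consist of the
frequencies carrying $a_{J+1}^*,\ldots,a_{2J}^*$. For a seven-element set
$I\subseteq\mathcal J$, let $E_I$ be the part of $E$ on which
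\[
 \sum_{\beta,\gamma\in I}\bigl|\widehat{f^2}(\beta+\gamma)\bigr|^2\le\frac1{16}.
\]
On $E$ we have $\|f^2\|_2\le T\le2$. By Parseval's identity, the average of
this sum over all $I$ is at most $(7/J)\cdot4+(49/J^2)\cdot4J<1/16$. Hence
the events $E_I$ cover $E$.

Let $f$ and $f+D$ be two outcomes in $E_I$ whose coefficients agree outside
$I$. Then $\|D\|_\infty\le14/\sqrt J<1/8$ and
$\|D\|_\infty^2\le7\|D\|_2^2$. The function $\Delta:=|f+D|^2-|f|^2$ is a
difference of two nonnegative functions of integral $\tau$, so
$\|\Delta\|_1\le2\tau$. Consider the identity
\[
 \int\Delta f\overline D=\int|f|^2|D|^2+\int f^2\overline D^{\,2}
 +\int f\overline D\,|D|^2.
\]
The first term on the right is at least
$T^2\|D\|_2^2-\tau\|D\|_\infty^2\ge\frac34\|D\|_2^2$. The second has modulus
at most $\frac14\|D\|_2^2$, by the definition of $E_I$ and Cauchy--Schwarz.
So does the third, since $\|f\overline D\|_\infty\le1/4$. The left side has
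modulus at most $C\tau\|D\|_2$. Consequently $\|D\|_2\le C\tau$.

A subset of diameter $d$ of a circle of radius $\rho$ has normalized measure
at most $Cd/\rho$. By Fubini's theorem,
$\Prob(E_I)\le(C\tau/a_{2J}^*)^7\le Cm^{-7/2}$. Summing over the
$\binom J7$ choices of $I$ contradicts \eqref{eq:standing}. This proves
\eqref{eq:few}.

By \eqref{eq:few} and Lemma~\ref{lem:tails}(ii) and (iii),
\[
 s\le\sqrt{2J}\,a_2^*+C\tau\sqrt{m\log m}\le\sqrt{2J}\,a_2^*+s/2,
\]
so $s\le Ca_2^*$. Also $a_{2J}^*\le m^{-1/3}$. For fixed $0<p\le1/3$ and
large $m$, part (i) shows that $a_{k+1}^*\le m^{-p}$ implies
$a_k^*\le m^{-p/3}$. After $2J-2$ such steps we obtain $a_2^*\le m^{-c}$.
\end{proof}

\subsection{Proof of Theorem C}

Near a monomial, opposite frequencies must almost cancel. This phenomenon
also underlies the rigidity theorem of \cite{PTrigid}. Here we estimate the
probability of the cancellations.

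\begin{proof}[Proof of the upper bound]
We keep the assumption \eqref{eq:standing}. Order the pairs $\{\beta,-\beta\}$,
$\beta\ne0$, by decreasing value of $\max\{a_\beta,a_{-\beta}\}$. Let $\nu_k$
be this value for the $k$th pair, attained at $\beta_k$, and put
$\varepsilon:=\nu_1=a_2^*$. By Lemma~\ref{lem:dominant},
\[
 \varepsilon\le s\le C\varepsilon,\qquad\varepsilon\le m^{-c},\qquad
 s\sqrt{\log m}\le1,\qquad a_0\ge1/2.
\]
For $\beta\ne0$, write
\begin{equation}\label{eq:linear}
 c_\beta=a_0(x_\beta+\overline{x_{-\beta}})+\rho_\beta(x).
\end{equation}
By Cauchy--Schwarz, $|\rho_\beta(x)|\le s^2$ and
$|\rho_\beta(x)-\rho_\beta(x')|\le2s\|x-x'\|_2$ for any two outcomes $x,x'$.

\smallskip\noindent\textbf{Step 1: a product bound.}
Let $k\le3$. Suppose that $x,x'\in E$ and that $d:=x'-x$ is supported on
$\{\beta_1,\ldots,\beta_k\}$. By \eqref{eq:flat} and \eqref{eq:linear},
$a_0|d_{\beta_j}|\le2\tau+2s\|d\|_2$ for $j\le k$. Hence $\|d\|_2\le C\tau$.
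When $\nu_k>0$, it follows that
\begin{equation}\label{eq:product}
 \Prob(E)\le\frac{C\tau^k}{\nu_1\cdots\nu_k}.
\end{equation}
The same bound holds conditionally on all the phases outside
$\{\beta_1,\ldots,\beta_k\}$.

Taking $k=1$ and using Lemma~\ref{lem:tails}(iii) gives
$\Prob(E)\le C\sqrt s$. Thus $s\ge m^{-7}$ by \eqref{eq:standing}, and
therefore
\begin{equation}\label{eq:reflect}
 \tau\le C\delta\varepsilon^2,\qquad
 |x_\beta+\overline{x_{-\beta}}|\le C\varepsilon^2
 \quad\text{on }E\quad(\beta\ne0).
\end{equation}
In particular, $a_{-\beta_1}\ge\varepsilon/2$.

\smallskip\noindent\textbf{Step 2: the second pair.}
For integers $j$, abbreviate $x_{j\beta_1}$ and $c_{j\beta_1}$ to $x_j$ and
$c_j$. Let $\sigma_k$ be the $\ell_2$-norm of the coefficients outside $0$
and the first $k$ pairs. Lemma~\ref{lem:tails}(ii) gives
\begin{equation}\label{eq:sigma}
 s\sigma_k\le\tau+C\nu_{k+1}.
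\end{equation}
The sum $c_2$ contains the term $x_1\overline{x_{-1}}$, of modulus at least
$\varepsilon^2/2$. Estimating its other terms, we get
\begin{equation}\label{eq:second}
 \varepsilon^2/2\le\tau+|x_2|+|x_{-2}|+2s\sigma_1.
\end{equation}
By \eqref{eq:reflect} and \eqref{eq:sigma}, this implies
$\nu_2\ge c\varepsilon^2$.

Now \eqref{eq:product} gives $\Prob(E)\le C\delta^2\varepsilon$ and, if
$\nu_3>0$, also $\Prob(E)\le C\delta^3\varepsilon^3/\nu_3$. Let $L\ge1$ be an
absolute constant, to be fixed in Step~3; the constants $c,C$ below do not
depend on it. The proof is complete unless $\varepsilon\ge L\delta$ and
$\nu_3\le\varepsilon^3/L$. We assume these two inequalities, and then
\begin{equation}\label{eq:errors}
 \tau+\nu_3+s\sigma_2\le C\varepsilon^3/L.
\end{equation}

We claim that $\beta_2=\pm2\beta_1$. Otherwise $|x_{\pm2}|\le\nu_3$. Since
$\sigma_1\le2\nu_2+\sigma_2$, \eqref{eq:second} and \eqref{eq:errors} would
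give $\nu_2\ge c\varepsilon$. By \eqref{eq:reflect} we would then have
$a_5^*\ge c\varepsilon$, while $a_6^*\le\nu_3\le\varepsilon^3$. This
contradicts Lemma~\ref{lem:dominant}(i).

\smallskip\noindent\textbf{Step 3: the third harmonic.}
The first two pairs are now $\pm\beta_1$ and $\pm2\beta_1$. On $E$, the
bound for $c_3$ gives
\[
 |x_2\overline{x_{-1}}+x_1\overline{x_{-2}}|
 \le\tau+2\nu_3+2s\sigma_2\le C\varepsilon^3/L.
\]
Recall that $\varepsilon/2\le|x_{\pm1}|\le\varepsilon$ and
$\nu_2\ge c\varepsilon^2$. Fixing $L$ large enough, we deduce that both
$|x_2|$ and $|x_{-2}|$ are at least $\nu_2/4$.

Let $x,x'\in E$ differ only at $\beta_1$ and $\pm2\beta_1$, and put
$d:=x'-x$. Comparing the values of $c_1$ and $c_2$ by \eqref{eq:linear} gives
\begin{equation}\label{eq:d12}
 |d_1|+|d_2+\overline{d_{-2}}|\le C\tau+C\varepsilon\|d\|_2,
 \qquad\text{and so}\qquad\|d\|_2\le C\tau+C|d_{-2}|.
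\end{equation}
The change in $c_3$ has modulus at most $2\tau$, and it equals
\[
 d_2\overline{x_{-1}}+x_1\overline{d_{-2}}+d_1\overline{x'_{-2}}
 +x_4\overline{d_1}+x_5\overline{d_2}+d_{-2}\overline{x_{-5}}.
\]
By \eqref{eq:d12} and the bound $\nu_3\le\varepsilon^3$, the last four terms
are $O(\tau+\varepsilon^2\|d\|_2)$. By \eqref{eq:reflect} and
\eqref{eq:d12}, the first term differs from the second by an error of the
same order. Therefore
\[
 2\varepsilon|d_{-2}|\le C\tau+C\varepsilon^2\|d\|_2,
\]
and \eqref{eq:d12} yields $\|d\|_2\le C\tau/\varepsilon$.

Thus, once the phases outside $\{\beta_1,\pm\beta_2\}$ are fixed, $E$
confines the phase at $-\beta_2$ to a set of measure at most
$C\tau/(\varepsilon\nu_2)$. For each value of that phase we apply the
conditional form of \eqref{eq:product} with $k=2$. This gives
\[
 \Prob(E)\le\frac{C\tau^3}{\varepsilon^2\nu_2^2}\le C\delta^3.
\]
Enlarging $C$ covers the finitely many remaining degrees $m\ge2$.
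\end{proof}

The example for the lower bound is a truncated Blaschke factor. Products of
such factors were used in \cite{PTgrowth} for the extremal problem.

\begin{proof}[Proof of the lower bound]
Put $\varepsilon:=\delta/10$ and
\[
 p(z):=\varepsilon+(1-\varepsilon^2)(z-\varepsilon z^2+\varepsilon^2z^3)
 =\frac{z+\varepsilon}{1+\varepsilon z}
 +\frac{(1-\varepsilon^2)\varepsilon^3z^4}{1+\varepsilon z}.
\]
Then $\|p\|_\infty\le1+2\varepsilon^3$ and $\|p\|_2^2\ge1-\varepsilon^6$. Let
$a$ be the coefficient vector of $z_2^mp(z_1/z_2)$. All its entries have
modulus at most $1$, and one of them equals $\varepsilon$. Hence
\[
 \|a\|_q^q\ge1-\varepsilon^6+(\varepsilon^q-\varepsilon^2)
 \ge1-\varepsilon^6+\frac{2\varepsilon^2\log(1/\varepsilon)}{m+1}
 =1+(20+o(1))\varepsilon^3.
\]
By rotating the variable and the values of the polynomial, we may set the
multipliers of $1$ and $z$ equal to one. Those of $z^2$ and $z^3$ remain
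independent and uniform. With probability $\varepsilon^3/\pi^2$, their
arguments have modulus at most $\varepsilon^2$ and $\varepsilon$,
respectively. On this event $\|P_{\omega a}\|_\infty\le1+4\varepsilon^3$,
and for large $m$,
\[
 \|P_{\omega a}\|_\infty^q\le(1+4\varepsilon^3)^2<\|a\|_q^q.
\]
Thus $\Prob\{R_m(\omega a)>1\}\ge\delta^3/(1000\pi^2)$.
\end{proof}

\section{Multilinear forms}\label{sec:E}

For multilinear forms a whole slice can be aligned at once, as in the
standard argument for the Gale--Berlekamp switching game
\cite[Section~2.5]{AS}. Choosing the slice by its $\ell_q$-mass lets the
induction close with constant $1$.

\begin{proof}[Proof of Theorem~\ref{thm:E}]
The case $m=1$ is an identity, so let $m\ge2$. Put $\kappa:=\sqrt\pi/2$ in
the complex case and $\kappa:=1/\sqrt2$ in the real case, where $\omega$ now
denotes signs. We use induction on $n_1+\cdots+n_m$. If every $n_k$ equals
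$1$, equality holds. This also shows that the constant is optimal.

Otherwise, assume that $n:=n_1=\max_kn_k\ge2$ and $\|a\|_q=1$. Some slice
$a'=(a_{j,j_2,\ldots,j_m})_{j_2,\ldots,j_m}$ satisfies
$d:=\|a'\|_q^q\le1/n$. It has at most $n^{m-1}$ entries, so
\[
 \|a'\|_2\ge n^{-(m-1)/(2m)}d^{1/q}\ge d^{(m-1)/(2m)}d^{(m+1)/(2m)}=d.
\]
Delete this slice, and choose unimodular arguments at which the remaining
random form attains its norm. They are independent of the multipliers in the
slice. Then choose the $j$th coordinate of the first argument so that the
contribution of the slice is aligned with the rest. The induction hypothesis
and Khinchin's inequality give
\[
 \E\|T_{\omega a}\|\ge(1-d)^{1/q}+\kappa d.
\]
The right side is concave in $d\in[0,1/2]$ and equals $1$ at $d=0$. At
$d=1/2$ it is at least $2^{-3/4}+\sqrt\pi/4>1.03$ in the complex case. In
the real case with $m\ge4$ it is at least $2^{-5/8}+2^{-3/2}>1.001$. Hence
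it is at least $1$ on the whole interval.
\end{proof}

\end{document}
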